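\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}

\title{Conserved Norms and Controllability\\ of Driftless Nonlocal Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider driftless balance laws for nonnegative measures on $\R^n$, $n\ge2$, with finitely many controls depending only on time. The coefficients at the zero measure are assumed to be smooth, with velocities that generate a dense Lie algebra. Positions can then be steered, and we ask which sources allow one to steer masses as well. A state-linear equation is approximately controllable from nonzero nonatomic data if and only if it conserves no weighted $L^p$ norm, $0<p\le\infty$. If it conserves one, this norm determines the closure of the reachable set. For a regular nonlocal equation whose linearization at zero conserves no such norm, the same controllability holds among all measures that can be driven to zero.
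\end{abstract}

\section{Introduction}

Let $n\ge2$, and let $\mathcal X$ be the cone of finite nonnegative compactly supported Borel measures on $\R^n$. Given maps
\[
F_i\colon\mathcal X\times\R^n\to\R^n,\qquad G_i\colon\mathcal X\times\R^n\to\R,\qquad 1\le i\le m,
\]
we study the reachable sets of the nonlocal balance law
\begin{equation}\label{eq:main}
\partial_t\mu_t+\sum_{i=1}^m u^i_t\,\nabla_x\cdot\big[F_i(\mu_t)\,\mu_t\big]=\sum_{i=1}^m u^i_t\,G_i(\mu_t)\,\mu_t,\qquad \mu_0=\vartheta .
\end{equation}
The setting is as follows.
\begin{itemize}
\item Controls belong to $L^\infty([0,T];[-1,1]^m)$, and the horizon $T$ is free. We write $S_u\vartheta\doteq\mu_T$. A control is \emph{switching} if it is piecewise constant and its values are coordinate vectors or their opposites.

\item A sequence \emph{converges} in $\mathcal X$ if it converges weakly and its supports lie in one compact set. By $\mathcal R(\vartheta)$ we denote the set of limits of sequences $S_{u_k}\vartheta$.

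\item The equation is \emph{approximately controllable} if $\mathcal R(\vartheta)=\mathcal X$ for every nonzero nonatomic $\vartheta$. Some restriction on $\vartheta$ is needed because an atom cannot be split.

\item We put $f_i\doteq F_i(0,\cdot)$ and $g_i\doteq G_i(0,\cdot)$. The \emph{linearization} of \eqref{eq:main} at the zero measure is
\begin{equation}\label{eq:lin}
\partial_t\mu_t+\sum_{i=1}^m u^i_t\,\nabla_x\cdot(f_i\,\mu_t)=\sum_{i=1}^m u^i_t\,g_i\,\mu_t .
\end{equation}
\end{itemize}

\subsection{Motivation}

Pogodaev and Staritsyn \cite{PS25} remove the source from a balance law by giving each particle an extra coordinate, its mass $y$, and they recover $\mu_t$ by a barycentric projection. In the lifted system, one control acts on all positions and all masses. This raises a question: \emph{supposing that the positions can be steered, for which sources is the mass an independent degree of freedom, and when is the balance law controllable?}

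For positions alone, Agrachev and Sarychev \cite{AS} derive approximate controllability of diffeomorphisms from a density property of the generated Lie algebra; see \cite{AK} for the volume-preserving case. Their criterion does not apply to the lifted system. Its fields commute with the scalings of $y$, so they never generate a dense algebra. Closures of orbits of densities under Hamiltonian diffeomorphisms are described in \cite{KPS}, and the unitary action of diffeomorphisms on $L^2$ is used for quantum control in \cite{BP}. Finite-dimensional observations of nonlocal equations without sources are controlled in \cite{GPS}.

In the presence of sources, Piccoli and Pouradier Duteil \cite{PD} control finitely many agents through their weights. Wu and Rantzer \cite{WR} characterize reachability for state-linear balance laws by Hamilton--Jacobi inequalities. Their controls depend on $x$, so that each particle is steered separately. As we shall see, a common control meets obstructions that no finite collection of particles detects.

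\subsection{Example: Hidden Conservation Laws}

In the worked example of \cite{PS25}, the equation is $\partial_t\mu+u\,\partial_x\mu=-u\mu$. The mass of a particle is determined by its displacement, and $\int e^x\d\mu_t$ is constant; cf.\ \cite[Example~1]{WR}. More generally, suppose that
\begin{equation}\label{eq:source}
g_i=\nabla h\cdot f_i+\lambda\dv f_i+c_i,\qquad 1\le i\le m,
\end{equation}
for some $h\in C^\infty(\R^n)$ and $\lambda,c_i\in\R$. By Liouville's formula, the flow $X$ and the mass factor $e^w$ of \eqref{eq:lin} satisfy
\begin{equation}\label{eq:jac}
w=h\circ X-h+\lambda\log\det DX+c,\qquad c=\sum_i c_i\int_0^Tu^i_t\d t .
\end{equation}

\begin{definition}
Let $0<p\le\infty$. Equation \eqref{eq:lin} is \emph{$p$-conservative} if \eqref{eq:source} holds with $\lambda=1-1/p$ and all $c_i=0$.
\end{definition}

By a change of variables, such an equation preserves the norm $\|e^{-h}\rho\|_{L^p}$ of every density $\rho$ (a quasi-norm if $p<1$). Conversely, if this norm is preserved, densities concentrated near a point give \eqref{eq:jac} with $\lambda=1-1/p$ and $c=0$, so the equation is $p$-conservative.

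\subsection{Goals, Ideas and Contribution}

Assume that $f_i,g_i$ are smooth and that the $f_i$ are complete and generate a dense Lie algebra. We prove three results which, to our knowledge, are new.
\begin{enumerate}
\item Positions and masses in \eqref{eq:lin} can be steered independently, up to a small uniform error on compact sets, unless \eqref{eq:source} holds (Theorem~\ref{th:alt}).
\item Equation \eqref{eq:lin} is approximately controllable if and only if it is not $p$-conservative for any $p$. In all cases we compute $\mathcal R(\vartheta)$ for nonzero nonatomic $\vartheta$ (Theorem~\ref{th:lin}).
\item Suppose that \eqref{eq:lin} is not $p$-conservative for any $p$, and that \eqref{eq:main} satisfies the regularity Assumption~\ref{as:reg}. Then every nonzero nonatomic measure that \eqref{eq:main} can drive to zero can be steered approximately to every measure that it can drive to zero (Theorem~\ref{th:nonloc}).
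\end{enumerate}

The terms $\nabla h\cdot f$ and $\dv f$ are the classical $1$-cocycles of the Lie algebra of vector fields with values in functions \cite{Fuks,Janssens}. That computation concerns cocycles defined on the whole algebra. Our source is prescribed only on the generators of a dense subalgebra, and need not extend to a cocycle at all.

The main tool is a control that contracts a neighborhood of a point. Its iterates reduce the classification to polynomial fields. When the same control also reduces mass fast enough, its iterates suppress the nonlocal interaction. The population can then be rearranged as if the equation were linear, after which the contraction is undone.

\subsection{Notations and Conventions}

Smooth means $C^\infty$. Diffeomorphisms preserve orientation. Cubes have edges parallel to the axes and are closed unless stated otherwise. The closed ball of radius $R$ about $0$ is $B_R$. We put $|\mu|\doteq\mu(\R^n)$ and
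\[
\mathcal B(R,c)\doteq\{\mu\in\mathcal X:\ \spt\mu\subset B_R,\ |\mu|\le c\}.
\]
Subsets of these sets are called \emph{bounded}. On them, convergence is metrized by the norm $\|\mu\|_K\doteq\sup\{\int\varphi\d\mu:\ \|\varphi\|_\infty\le1,\ \mathrm{Lip}(\varphi)\le1\}$. The flow of a field $v$ is $e^{tv}$, and $\gamma_*v$ is its push-forward by $\gamma$. The letter $C$ denotes constants that may change from line to line.

\section{Classification of the Lifted Systems}

\subsection{Assumptions}

\begin{assumption}\label{as:reg}
The maps $F_i$, $G_i$, $D_xF_i$, $\nabla_xG_i$ are Lipschitz in $(\mu,x)$ on bounded sets. Moreover, $|F_i(\mu,x)|\le C(1+|x|+|\mu|)$ and $|G_i(\mu,x)|\le C$.
\end{assumption}

\begin{assumption}\label{as:lie}
The maps $f_i,g_i$ are smooth and the fields $f_i$ are complete. The Lie algebra generated by $f_1,\dots,f_m$ is dense in $C(\R^n;\R^n)$ with respect to locally uniform convergence.
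\end{assumption}

The density condition is the Lie algebra approximating property of \cite{AS}. Our results on \eqref{eq:lin} need only Assumption~\ref{as:lie}; in that generality we admit those controls for which the flow exists globally. Switching controls are always among them.

\subsection{State Equation}

We use the lift of \cite{PS25} in the variable $z=\log y$. A \emph{lifted map} $\gamma=(X,w)$ acts on $\R^{n+1}$ and on measures by
\[
\gamma(x,z)=\big(X(x),z+w(x)\big),\qquad \gamma\mu\doteq X_\sharp(e^w\mu).
\]
The second action respects composition. A difference of lifted maps is a function of $x$ alone. We denote its $C^r(B_R)$ norm by $\|\cdot\|_{r,R}$, using the operator norm for derivatives. If $\mu,\mu'$ are supported in $B_R$, then testing with $e^w\varphi\circ X$ gives
\begin{equation}\label{eq:K}
\|\gamma\mu-\gamma'\mu'\|_K\le\big(1+C\|\gamma-\id\|_{1,R}\big)\|\mu-\mu'\|_K+C|\mu'|\,\|\gamma-\gamma'\|_{0,R}.
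\end{equation}
Here $C$ depends only on bounds for $\|\gamma-\id\|_{1,R}$ and $\|\gamma'-\id\|_{0,R}$.

\begin{lemma}\label{lem:flow}
Let Assumption~\ref{as:reg} hold, and fix a control $u$. Then $S_u\mu=\gamma_u[\mu]\,\mu$, where the lifted map $\gamma_u[\mu]$ is the time-$T$ flow of the field $\sum_iu^i_t\,(F_i,G_i)(\mu_t,x)$ along the solution with $\mu_0=\mu$. On bounded sets, $S_u$ is bounded and Lipschitz, and for every $R$,
\begin{equation}\label{eq:lip}
\|\gamma_u[\mu]-\gamma_u[\mu']\|_{1,R}\le C\|\mu-\mu'\|_K .
\end{equation}
The control $\check u_t\doteq-u_{T-t}$ satisfies $S_{\check u}=S_u^{-1}$ and $\gamma_{\check u}[S_u\mu]=\gamma_u[\mu]^{-1}$.
\end{lemma}

\begin{proof}
The growth conditions bound masses and characteristics on $[0,T]$, so the coefficients may be treated as Lipschitz. Well-posedness and the representation follow by the usual Picard iteration; cf.\ \cite{PS22,PS25}.

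Take $B_R$ containing the initial supports, and let $d(t)$ be the $C^0(B_R)$ distance between the two flows. By \eqref{eq:K}, $\|\mu_t-\mu_t'\|_K\le C(\|\mu-\mu'\|_K+d(t))$. Hence $d(t)\le C\int_0^t(\|\mu-\mu'\|_K+d(s))\d s$, and Gronwall's inequality bounds $d$ and $\|\mu_t-\mu'_t\|_K$ by $C\|\mu-\mu'\|_K$. Applying it to the variational equation gives \eqref{eq:lip}. The last assertion is time reversal.
\end{proof}

We also need the convergence of the Euler scheme.

\begin{lemma}\label{lem:euler}
Let $v$ be a smooth complete field on a Euclidean space, and let $E$ be compact. There exist a compact set $E'$ and $C>0$ with the following property. If $\delta+1/M\le1/C$, $\xi_0\in E$, $l\le M$, and
\[
|\xi_{j+1}-\xi_j-v(\xi_j)/M|\le\delta/M\qquad(0\le j<l),
\]
then $\xi_l\in E'$ and $|\xi_l-e^{lv/M}\xi_0|\le C(\delta+1/M)$.

Consequently, if $v$ is a locally uniform limit of linear combinations of smooth complete fields whose flows lie in a group $\mathbb G$, then $e^v$ is a locally uniform limit of elements of $\mathbb G$.
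\end{lemma}

\begin{proof}
Let $E'$ be the closed $1$-neighborhood of $\bigcup_{0\le t\le1}e^{tv}E$, and apply the discrete Gronwall inequality. For the consequence, iterate the map $e^{v_1/M}\cdots e^{v_r/M}=\id+M^{-1}\sum_l v_l+O(M^{-2})$, where $\sum_l v_l$ is close to $v$ on $E'$.
\end{proof}

\subsection{A Contracting Control}

From now on Assumption~\ref{as:lie} is in force. Let $\mathfrak A$ be the Lie algebra of smooth fields $v=(f(x),g(x))$ on $\R^{n+1}$, with the $C^\infty$ topology on compact sets. We call $f$ the \emph{transport part} of $v$. The bracket is
\[
[(f,g),(f',g')]=\big(Df'\,f-Df\,f',\ \nabla g'\cdot f-\nabla g\cdot f'\big).
\]
Put $\bm e\doteq(0,1)$ and
\[
\mathfrak A_{\lambda,h}\doteq\big\{(f,\ \nabla h\cdot f+\lambda\dv f):\ f\in C^\infty(\R^n;\R^n)\big\}.
\]
Pull-back by a lifted diffeomorphism $(X,w)$ fixes $\bm e$ and takes
\begin{equation}\label{eq:pull}
\mathfrak A_{\lambda,h}\quad\text{to}\quad\mathfrak A_{\lambda,h'},\qquad h'=h\circ X+\lambda\log\det DX-w .
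\end{equation}
The same formula holds over open subsets of $\R^n$.

Let $\mathbb G$ be the group generated by the flows of $v_i\doteq(f_i,g_i)$. It consists of the lifted flows $\gamma_u$ of \eqref{eq:lin} under switching controls. Following Sussmann \cite{Sussmann}, we introduce
\[
\mathfrak s\doteq\operatorname{span}\{\gamma_*v_i:\ \gamma\in\mathbb G,\ 1\le i\le m\},\qquad \mathfrak L\doteq\overline{\mathfrak s}.
\]
The flow of $v=\gamma_*v_i$ lies in $\mathbb G$. Thus $[v,v']=\frac{\mathrm d}{\mathrm dt}\big|_{t=0}(e^{-tv})_*v'\in\mathfrak L$ for $v'\in\mathfrak s$, and $\mathfrak L$ is a Lie algebra. In particular, the space $\mathfrak f$ of transport parts of $\mathfrak s$ is dense in $C(\R^n;\R^n)$.

We shall use the following \emph{orbit argument}. Suppose that $\mathbb G$ acts on a connected manifold, and the fields induced by $\mathfrak s$ span every tangent space. Then all orbits are open by the inverse function theorem, so the action is transitive. Note that $\mathfrak s$ and $\mathfrak L$ have the same finite jets at any finite set of points.

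\begin{lemma}\label{lem:jets}
\begin{enumerate}
\item[(a)] The group $\mathbb G$ is transitive on $\R^n$, and it can move any compact set into any neighborhood of $0$.
\item[(b)] Every finite jet of a vector field at a point is the jet of an element of $\mathfrak f$.
\item[(c)] There is $A=(X,w)\in\mathbb G$ with $X(0)=0$ and $DX(0)=\frac12\id$. If $\bm e\in\mathfrak L$, the number $a\doteq e^{w(0)}>0$ can be prescribed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the orbit argument, and then Lemma~\ref{lem:euler} on $\R^n$ for the fields $-cx$, $c>0$.

(b) By (a) and the invariance of $\mathfrak f$, the space of $r$-jets of $\mathfrak f$ at $x$ has dimension independent of $x$. These spaces therefore form a smooth subbundle of the jet bundle. If it were proper, a nonzero linear differential operator with smooth coefficients would annihilate $\mathfrak f$ on some open ball. Locally uniform convergence implies convergence of distributions. By density, the operator would annihilate all smooth fields, which is impossible.

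(c) By (b), the orbit argument applies to the action $(x,P)\mapsto(X(x),DX(x)P)$ on $\R^n\times GL_n^+$. If $\bm e\in\mathfrak L$, it also applies after adding the coordinate $z$.
\end{proof}

Fix such a map $A$, and let $\Omega\doteq\{x:X^k(x)\to0\}$ be its basin. Sternberg's theorem \cite{Sternberg} states that a smooth local contraction with nonresonant eigenvalues is smoothly conjugate to its linear part. It gives a local diffeomorphism $\Phi$ with $\Phi\circ X=\Phi/2$. The formula $\Phi=2^k\Phi\circ X^k$ extends it to a diffeomorphism $\Omega\to\R^n$.

The series $\eta\doteq\sum_{k\ge0}(w\circ X^k-w(0))$ converges in $C^\infty(\Omega)$, as one sees in the chart $\Phi$. Since $\eta-\eta\circ X=w-w(0)$, the lifted chart $\kappa\doteq(\Phi,\eta)$ satisfies
\begin{equation}\label{eq:normal}
\kappa A\kappa^{-1}=\Lambda,\qquad \Lambda(x,z)\doteq(x/2,\ z+\log a).
\end{equation}

Let $\mathfrak K$ be the closure of $\kappa_*\mathfrak s$ in $\mathfrak A$. It is a Lie algebra invariant under
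\[
\Delta\doteq(\Lambda^{-1})_*,\qquad \Delta(f,g)(x)=\big(2f(x/2),\,g(x/2)\big).
\]
For $v=(f,g)$ and $d\ge-1$, let $v^{(d)}$ consist of the homogeneous Taylor terms at $0$ of degree $d+1$ in $f$ and of degree $d$ in $g$; the latter is zero for $d=-1$. Taylor's formula gives
\begin{equation}\label{eq:blow}
2^{kd}\Delta^k\Big(v-\sum_{j<d}v^{(j)}\Big)\to v^{(d)}\quad\text{in }\mathfrak A\quad(k\to\infty).
\end{equation}
By induction, $\mathfrak K_d\doteq\{v^{(d)}:v\in\mathfrak K\}$ is contained in $\mathfrak K$. By Lemma~\ref{lem:jets}(b), every homogeneous polynomial field of degree $d+1$ is the transport part of an element of $\mathfrak K_d$. In particular, $(\partial_j,0)\in\mathfrak K$.

\begin{proposition}\label{prop:K}
The algebra $\mathfrak K$ equals $\mathfrak A$, $\mathfrak A_{\lambda,0}+\R\bm e$ or $\mathfrak A_{\lambda,0}$ for some $\lambda\in\R$.
\end{proposition}

\begin{proof}
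Suppose first that $(0,g)\in\mathfrak K$ for a nonconstant polynomial $g$. Brackets with $(\partial_j,0)$ lower its degree to one. Further brackets give $(0,\nabla g\cdot f)$ for all polynomial fields $f$, hence $(0,g')$ for all polynomials $g'$. Thus $\mathfrak K$ contains all polynomial elements of $\mathfrak A$, and $\mathfrak K=\mathfrak A$.

Otherwise, for $d\ge1$, the space $\mathfrak K_d$ is the graph $\{(f,b_df)\}$ of a linear map $b_d$. Brackets with $\mathfrak K_0$ show that $b_1$ is a $\mathfrak{gl}_n$-equivariant map from quadratic fields to linear functions. Invariant tensors of $\mathfrak{gl}_n$ are combinations of contractions \cite{Weyl}, so $b_1=\lambda\dv$ for some $\lambda$.

Brackets with $(\partial_j,0)$ give $\partial_j b_df=b_{d-1}\partial_jf$ for $d\ge2$. Hence $b_d=\lambda\dv$ for all $d\ge1$. Applied to $\mathfrak K_1$, the same brackets give $(f,\lambda\dv f)\in\mathfrak K$ for all linear $f$. Consequently, $\mathfrak A_{\lambda,0}\subset\mathfrak K$. Let $\mathfrak M\doteq\mathfrak A_{\lambda,0}+(\mathfrak K\cap\R\bm e)$. We have shown that $\mathfrak K_d\subset\mathfrak M\subset\mathfrak K$ for all $d$.

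Let $\mathrm j_x(f,g)$ consist of the $2$-jet of $f$ and the $1$-jet of $g$ at $x$. Lifted diffeomorphisms act on these data by linear isomorphisms. By Lemma~\ref{lem:jets}(a), the dimension of $\mathrm j_x\mathfrak s$, and hence of $\mathrm j_x\mathfrak K$, is independent of $x$. So is the dimension of $\mathrm j_x\mathfrak M$. Since $\mathrm j_0\mathfrak K=\mathrm j_0\mathfrak M$, we get $\mathrm j_x\mathfrak K=\mathrm j_x\mathfrak M$ for all $x$. Thus $\nabla(g-\lambda\dv f)\equiv0$ for every $(f,g)\in\mathfrak K$, and $\mathfrak K=\mathfrak M$.
\end{proof}

\subsection{The Three Types of Sources}

\begin{theorem}\label{th:alt}
Under Assumption~\ref{as:lie}, exactly one of the following cases occurs:
\begin{enumerate}
\item[I.] the sources are not of the form \eqref{eq:source}, and $\mathfrak L=\mathfrak A$;
\item[II.] \eqref{eq:source} holds with some $c_i\ne0$, and $\mathfrak L=\mathfrak A_{\lambda,h}+\R\bm e$;
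\item[III.] \eqref{eq:source} holds with all $c_i=0$, and $\mathfrak L=\mathfrak A_{\lambda,h}$.
\end{enumerate}
In cases II and III, $\lambda$ and $\nabla h$ are unique. The algebra $\mathfrak K$ is of the same type as $\mathfrak L$, with the same $\lambda$.

If $X$ is a smooth diffeomorphism of $\R^n$, then $(X,w)$ is a locally uniform limit of elements of $\mathbb G$ for every smooth $w$ in case I. The same is true for $w=h\circ X-h+\lambda\log\det DX+c$, with any $c\in\R$ in case II and with $c=0$ in case III.
\end{theorem}

\begin{proof}
Given $R$, choose $\gamma\in\mathbb G$ that moves $B_R$ into $\Omega$, and pull $\mathfrak K$ back by $\kappa\gamma$. Recall that $\gamma_*\mathfrak s=\mathfrak s$. By Proposition~\ref{prop:K} and \eqref{eq:pull}, over a neighborhood of $B_R$ the closure of $\mathfrak s$ is $\mathfrak A$, $\mathfrak A_{\lambda,h_R}+\R\bm e$ or $\mathfrak A_{\lambda,h_R}$. Its type and $\lambda$ are those of $\mathfrak K$.

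In the last two cases, let $R<R'$. The function $\nabla(h_R-h_{R'})\cdot f$ is constant on $B_R$ for all $f\in\mathfrak f$, hence for all continuous $f$. Thus $\nabla h_R=\nabla h_{R'}$ on $B_R$, and the normalization $h_R(0)=0$ produces a global function $h$. As $R$ is arbitrary, $\mathfrak L$ is one of the three listed algebras.

If $\mathfrak L\neq\mathfrak A$, then $v_i\in\mathfrak L$ gives \eqref{eq:source}. Conversely, let \eqref{eq:source} hold. By \eqref{eq:jac} and \eqref{eq:pull}, $\mathbb G$ preserves $\mathfrak A_{\lambda,h}$ and $\bm e$. Hence $\mathfrak L\subset\mathfrak A_{\lambda,h}+\R\bm e$, and $\mathfrak L\subset\mathfrak A_{\lambda,h}$ exactly when all $c_i$ vanish. An inclusion $\mathfrak A_{\lambda',h'}\subset\mathfrak A_{\lambda,h}+\R\bm e$ forces $\lambda'=\lambda$ and $\nabla h'=\nabla h$, by testing with compactly supported fields. This identifies the cases and proves uniqueness.

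On any ball, $X$ coincides with the time-one map of a smooth, compactly supported, time-dependent field \cite[Chapter~8]{Hirsch}. Freezing time on short intervals approximates $X$ there in $C^1$ by compositions of flows of compactly supported fields. Lift these fields to $\mathfrak A_{\lambda,h}$, taking $\lambda=0$ and $h=0$ in case I. By Lemma~\ref{lem:euler} and Liouville's formula, $(X,\,h\circ X-h+\lambda\log\det DX)$ is a limit of elements of $\mathbb G$. It remains to compose with the flow of $(0,w)$ in case I, or of $c\bm e$ in case II.
\end{proof}

\begin{corollary}\label{cor:finite}
Suppose that case I occurs or that $\lambda\ne0$. Then, for every $q$, equation \eqref{eq:lin} steers any measure with a $q$-point support exactly to any other such measure.
\end{corollary}

\begin{proof}
Elements of $\mathfrak L$ take arbitrary values over $q$ distinct points. The space of $q$-tuples of distinct points with positive masses is connected because $n\ge2$. Apply the orbit argument.
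\end{proof}

\section{Reachable Sets of the Linear Equation}

In this section, $\mathcal R(\vartheta)$ refers to \eqref{eq:lin}.

\subsection{Norms and Rearrangements}

Write $\mu=\rho\d x+\mu^s$, where $\mu^s$ is singular, and define
\[
N_p(\mu)\doteq\begin{cases}
\big(\int\rho^p\d x\big)^{1/p},&0<p<1,\\
|\mu|,&p=1,\\
\|\rho\|_{L^p}\ \text{ if }\mu^s=0,\quad +\infty\ \text{ otherwise},&1<p\le\infty.
\end{cases}
\]
For a cube $Q$, let $\mathcal J(Q)$ be the set of smooth positive functions on $Q$ with integral $1$. Every $J\in\mathcal J(Q)$ is the Jacobian of a diffeomorphism $Q\to Q_0\doteq[0,1]^n$. One can take Knothe's map, whose $i$th component is the conditional distribution function of $x^i$ given $x^1,\dots,x^{i-1}$ \cite{Knothe}; cf.\ \cite{Moser}. It extends to a diffeomorphism of $\R^n$ \cite[Chapter~8]{Hirsch}.

\begin{lemma}\label{lem:dual}
Let $\mu\ne0$ be supported in the interior of $Q$, and let $1/p=1-\lambda$. The set
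\[
I_\lambda(\mu)\doteq\Big\{\int J^\lambda\d\mu:\ J\in\mathcal J(Q)\Big\}
\]
is an interval. Its endpoints are $0$ and $\infty$ for $\lambda>1$, they are $0$ and $N_p(\mu)$ for $0<\lambda\le1$, and they are $N_p(\mu)$ and $\infty$ for $\lambda<0$. Also, $I_0(\mu)=\{|\mu|\}$.
\end{lemma}

\begin{proof}
The set is an interval because $\mathcal J(Q)$ is convex. Taking $J$ uniformly small on $\spt\mu$ gives the endpoint $0$ for $\lambda>0$ and the endpoint $\infty$ for $\lambda<0$.

Let $\lambda>1$. For small $r$, some ball of radius $r$ centered in $\spt\mu$ has mass at least $r^n/C$. We can take $J\ge r^{-n}/C$ on this ball. Then $\int J^\lambda\d\mu\ge r^{n-n\lambda}/C\to\infty$.

For $0<\lambda\le1$, the function $J^\lambda$ ranges over all smooth positive functions of unit norm in $L^{1/\lambda}(Q)$. The supremum is $N_p(\mu)$ by duality.

Let $\lambda<0$. Since $-\lambda p=1-p$, H\"older's inequality gives
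\[
\int\rho^p\d x=\int_Q(\rho J^\lambda)^pJ^{1-p}\d x\le\Big(\int J^\lambda\d\mu\Big)^p .
\]
For the opposite bound, set $J_k=k$ on a Lebesgue null set carrying $\mu^s$, and $J_k=\min\{k,\max\{1/k,\rho^p\}\}$ elsewhere in $Q$. Then
\[
\int_QJ_k\d x\to\int\rho^p\d x,\qquad \int J_k^\lambda\d\mu\le\int\rho^p\d x+k^\lambda|\mu| .
\]
Hence $\limsup_k(\int_QJ_k\d x)^{-\lambda}\int J_k^\lambda\d\mu\le N_p(\mu)$. Finally, approximate $J_k$ almost everywhere with respect to $\mu+\mathrm dx$ by smooth functions with values in $[1/k,k]$, and normalize them.
\end{proof}

The next construction is familiar from \cite{AnosovKatok,BG}. We include a proof because it will be applied to singular measures.

\begin{lemma}\label{lem:perm}
Divide a cube $Q$ into equal cubic cells $C_j$. For $0<\theta<1$, let $\theta C_j$ be the concentric cell scaled by $\theta$. For every permutation $\pi$, there is a smooth volume-preserving diffeomorphism that is the identity outside $Q$ and maps each $\theta C_j$ onto $\theta C_{\pi(j)}$.
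\end{lemma}

\begin{proof}
It suffices to exchange two adjacent cells by a map supported in their union. In suitable affine coordinates, this union is $[-1,1]^n$ and the common face is $\{x^1=0\}$. For large $l$, the function $H=((x^1)^{2l}+(x^2)^{2l})^{1/l}$ satisfies $0<H<1$ on both scaled cells.

The Hamiltonian field of $H$ in the punctured $(x^1,x^2)$-plane is odd and homogeneous of degree one. Its orbits therefore have a common period, and the half-period map is $-\id$. Multiply the field by a smooth function of $(H,x^3,\dots,x^n)$ that has compact support in $(0,1)\times(-1,1)^{n-2}$ and equals $1$ on the scaled cells. The product is divergence-free, and its flow over half a period performs the exchange.
\end{proof}

\subsection{The Controllability Criterion}

\begin{theorem}\label{th:lin}
Let Assumption~\ref{as:lie} hold, and let $\vartheta\in\mathcal X$ be nonzero and nonatomic.
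\begin{enumerate}
\item[(a)] If \eqref{eq:lin} is not $p$-conservative for any $p\in(0,\infty]$, then $\mathcal R(\vartheta)=\mathcal X$.
\item[(b)] If \eqref{eq:lin} is $p$-conservative, then $\mu\in\mathcal R(\vartheta)$ if and only if
\[
\begin{cases}
N_p(e^{-h}\mu)\le N_p(e^{-h}\vartheta)&\text{for }1<p\le\infty,\\
N_p(e^{-h}\mu)=N_p(e^{-h}\vartheta)&\text{for }p=1,\\
N_p(e^{-h}\mu)\ge N_p(e^{-h}\vartheta)&\text{for }0<p<1.
\end{cases}
\]
\end{enumerate}
Every $\mu\in\mathcal R(\vartheta)$ is a limit of measures $\gamma_k\vartheta$, $\gamma_k\in\mathbb G$, supported in any prescribed open cube that contains $\spt\mu$.
\end{theorem}

\begin{proof}
The substitution $\mu\mapsto e^{-h}\mu$ replaces $g_i$ by $g_i-\nabla h\cdot f_i$, so we may assume that $h=0$. In case I of Theorem~\ref{th:alt}, we set $\lambda=0$. Let $1/p=1-\lambda$, so that $p<0$ when $\lambda>1$. For a smooth diffeomorphism $X$, write
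\[
X\bullet\mu\doteq X_\sharp\big((\det DX)^\lambda\mu\big).
\]
This action takes a density $\rho$ to $(\rho\,(\det DX)^{-1/p})\circ X^{-1}$, and it takes singular measures to singular ones.

\emph{Step 1: necessity in (b).} By \eqref{eq:jac}, $N_p$ is constant along trajectories. By Lemma~\ref{lem:dual}, it is a supremum of continuous functionals for $p>1$ and an infimum of such functionals for $p<1$. For $p=1$ it is continuous. Passing to the limit gives the stated relations.

\emph{Step 2: a model orbit.} If $\bm e\in\mathfrak L$, let $\mathcal O$ consist of all positive multiples of the measures $X\bullet\vartheta$, and put $I=(0,\infty)$. Otherwise, let $\mathcal O$ consist of the measures $X\bullet\vartheta$, and put $I=I_\lambda(\vartheta)$. Under the hypothesis of (a), either $\bm e\in\mathfrak L$ or $\lambda>1$, so $I=(0,\infty)$.

Let $\mathcal C(Q)$ be the closure of the set of elements of $\mathcal O$ supported in $Q$. If $X(Q)\subset Q'$, then $X\bullet\mathcal C(Q)\subset\mathcal C(Q')$. By Theorem~\ref{th:alt}, every element of $\mathcal C(Q)$ is a limit of measures $\gamma_k\vartheta$ supported in any given neighborhood of $Q$. It thus suffices to prove that each of the claimed targets belongs to $\mathcal C(Q)$ whenever its support lies in the interior of $Q$.

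\emph{Step 3: $c\,\mathbf 1_{Q_0}\d x\in\mathcal C(Q_0)$ for every $c\in I$.} A Knothe map provides a nonatomic $\nu\in\mathcal O$ of mass $c$ supported in the interior of $Q_0$. After a small translation, $\nu$ charges no hyperplane $\{x^i=r\}$ with $r$ rational. Divide $Q_0$ into $k^n$ cells with centers $x_j$ and masses $m_j$. Since $\nu$ is nonatomic, $\sum_jm_j^2\to0$ as $k\to\infty$.

For a uniformly random permutation $\pi$ and a continuous $\varphi$, the sum $\sum_jm_j\varphi(x_{\pi(j)})$ has mean $ck^{-n}\sum_j\varphi(x_j)$. Its variance is at most $\|\varphi\|_\infty^2\sum_jm_j^2$, because distinct terms have nonpositive covariance. Apply Chebyshev's inequality to finite nets in the compact set of test functions on $Q_0$ that define $\|\cdot\|_K$. This gives permutations $\pi_k$ with
\[
\sum_jm_j\delta_{x_{\pi_k(j)}}\to c\,\mathbf 1_{Q_0}\d x .
\]
Realize them by Lemma~\ref{lem:perm}, choosing $\theta$ so that the mass outside the scaled cells is at most $1/k$. The images of $\nu$ have the same limit.

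\emph{Step 4: smooth targets.} Let $\rho$ be smooth and positive on $Q$ and zero outside it. Put $c=(\int_Q\rho^p\d x)^{1/p}$, or $c=\max\rho$ if $p=\infty$. We claim that $\rho\d x\in\mathcal C(Q)$ whenever $c\in I$.

If $p\ne\infty$, the Knothe map with Jacobian $(\rho/c)^p$ takes $\rho\d x$ to $c\,\mathbf 1_{Q_0}\d x$. Apply its inverse to the result of Step~3.

If $p=\infty$, choose a cube $Q'\subset Q$ of volume $c^{-1}\int\rho\d x$. An affine map $Q_0\to Q'$ gives $c\,\mathbf 1_{Q'}\d x\in\mathcal C(Q)$. Divide $Q$ into $k^n$ equal cubic blocks, and each block into $k^n$ cells. Since $\rho\le c$, the cells contained in $Q'$ can be redistributed so that they occupy the volume $c^{-1}\int_P\rho\d x$ in each block $P$, with total error tending to zero. Lemma~\ref{lem:perm} with $\theta\to1$ proves the claim.

\emph{Step 5: general targets.} Let $\omega_\eps$ be a standard mollifier, and set $\rho_\eps=\mu*\omega_\eps+\eps$ on $Q$. Then $\rho_\eps\d x\to\mu$. If $I=(0,\infty)$, Step~4 finishes the proof. In the remaining cases, let $\mu$ satisfy the relation in (b).

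For $p<1$, Jensen's inequality gives $N_p(\rho_\eps)>N_p(\mu)\ge N_p(\vartheta)$, so $N_p(\rho_\eps)\in I$. For $p\ge1$, we have $\limsup N_p(\rho_\eps)\le N_p(\vartheta)$, with convergence to $N_1(\vartheta)$ if $p=1$. After multiplying $\rho_\eps$ by constants tending to $1$, we again have $N_p(\rho_\eps)\in I$. Hence $\mu\in\mathcal C(Q)$.
\end{proof}

\begin{example}\label{ex:gauss}
Let $\chi(x)=e^{-|x|^2/2}$, fix $\lambda_1,\dots,\lambda_n\in\R$, and consider
\[
\partial_t\mu+\nabla_x\cdot\big[(u_t+\chi\,v_t)\,\mu\big]=-\sum_{j=1}^n\lambda_jv_t^j\,x^j\chi\,\mu,\qquad u_t,v_t\in[-1,1]^n .
\]
The fields $\partial_j$ and $\chi\partial_j$ satisfy Assumption~\ref{as:lie} by \cite[Proposition~6.1]{AS}. The translations have no source, so $p$-conservativity forces $\nabla h=0$. The equation is therefore approximately controllable unless $\lambda_1=\dots=\lambda_n\le1$.

If all $\lambda_j=1/2$, then $\mathcal R(\vartheta)=\{\mu:N_2(\mu)\le N_2(\vartheta)\}$ for nonzero nonatomic $\vartheta$. Yet every finite system of weighted particles is exactly controllable by Corollary~\ref{cor:finite}. This discrepancy occurs for every $p$-conservative equation with $p\neq1$ that satisfies Assumption~\ref{as:lie}.
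\end{example}

\section{Reduction of the Nonlocal Equation to a Linear One}

Throughout this section, Assumptions~\ref{as:reg} and~\ref{as:lie} hold, and \eqref{eq:lin} is not $p$-conservative for any $p$. The symbols $S_u$ and $\mathcal R$ refer to \eqref{eq:main}. Note that $\gamma_u[0]=\gamma_u$.

We can choose the contraction $A=\gamma_{u^0}$ of Lemma~\ref{lem:jets} so that
\begin{equation}\label{eq:a}
a<1/4 .
\end{equation}
Indeed, $a$ is arbitrary if $\bm e\in\mathfrak L$. Otherwise $\lambda>1$, and \eqref{eq:jac} gives $a=2^{-n\lambda}<1/4$.

Let $\kappa$ and $\Lambda$ be as in \eqref{eq:normal}. We describe the dynamics in the rescaled charts $\kappa_k\doteq\Lambda^{-k}\kappa$ by
\[
\Gamma_u^k[\nu]\doteq\kappa_k\circ\gamma_u[\kappa_k^{-1}\nu]\circ\kappa_k^{-1},\qquad\text{so that}\qquad \kappa_kS_u\kappa_k^{-1}\nu=\Gamma^k_u[\nu]\,\nu,
\]
whenever these expressions are defined. For $\nu$ in a bounded set, $\kappa_k^{-1}\nu$ has mass $O(a^k)$, while the chart magnifies lengths by a factor of order $2^k$.

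\subsection{Iterating the Contraction}

The following lemma adapts the wave operator approach to linearization \cite{Nelson}. Define
\[
W_k\doteq\kappa_kS_{u^0}^k\kappa^{-1},\qquad W_k^{-1}\doteq\kappa S_{u^0}^{-k}\kappa_k^{-1}.
\]

\begin{lemma}\label{lem:wave}
For every $R\ge1$ there is $\eps>0$ such that all maps $W_k^{\pm1}$ are defined on $\mathcal B(R,\eps)$ and have a common Lipschitz constant there. Moreover, $W_k^{\pm1}\nu=\tau\nu$ for a lifted map $\tau$, depending on $k$, $\nu$ and the sign, with $\|\tau-\id\|_{1,R}\le1/2$.
\end{lemma}

\begin{proof}
Put $P\doteq\Lambda^{-1}\kappa S_{u^0}\kappa^{-1}$. Then $P\nu=\tau[\nu]\nu$, where $\tau[\nu]=\Lambda^{-1}\Gamma^0_{u^0}[\nu]$ and $\tau[0]=\id$ by \eqref{eq:normal}. By Lemma~\ref{lem:flow}, for some $\eps_0>0$ the map $\nu\mapsto\tau[\nu]$ is well defined and Lipschitz from $\mathcal B(R+1,\eps_0)$ to $C^1(B_{R+1})$.

We have $W_k=P_{k-1}\cdots P_0$, where $P_j\doteq\Lambda^{-j}P\Lambda^j$ acts through $\tau_j[\nu]=\Lambda^{-j}\tau[\Lambda^j\nu]\Lambda^j$. The action of $\Lambda^j$ on measures is $a^j$-Lipschitz, and this conjugation multiplies $C^1$ distances by at most $2^j$. Hence, by \eqref{eq:a},
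\[
\|\tau_j[\nu]-\tau_j[\nu']\|_{1,R+1}\le C2^{-j}\|\nu-\nu'\|_K,\qquad \|\tau_j[\nu]-\id\|_{1,R+1}\le C2^{-j}|\nu| .
\]
By \eqref{eq:K}, $P_j$ is $(1+C2^{-j})$-Lipschitz on $\mathcal B(R+1,\eps_0)$.

Let $\nu\in\mathcal B(R,\eps)$ with $2\eps\le\eps_0$. As long as the accumulated lifted map is within $1/2$ of $\id$ in $C^1(B_R)$, the current measure lies in $\mathcal B(R+1,2\eps)$. The factor $P_j$ then increases this distance by at most $C2^{-j}\eps$. For small $\eps$, these increments sum to less than $1/2$, which closes the induction. The product of the Lipschitz constants is bounded as well.

The same argument, with the reversed control, applies to $P^{-1}$ and $W_k^{-1}=P_0^{-1}\cdots P_{k-1}^{-1}$.
\end{proof}

\subsection{Controls at Small Scales}

Call a lifted map $\gamma$ \emph{realizable} if there are switching controls $u_k$ such that, for every $R$,
\[
\sup_{\nu\in\mathcal B(R,R)}\|\Gamma^k_{u_k}[\nu]-\gamma\|_{0,R}\to0 ,
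\]
the left-hand side being defined for large $k$. Concatenation of controls shows that compositions of realizable maps are realizable.

\begin{lemma}\label{lem:real}
If $v\in\mathfrak K_d$ is complete and $d\le1$, then $e^v$ is realizable.
\end{lemma}

\begin{proof}
We first show that for every $s\in\mathfrak s$ there are switching controls $u(t)$, $|t|\le1$, with
\begin{equation}\label{eq:step}
\gamma_{u(t)}[\mu]=\id+ts+O\big(t^2+|t|\,|\mu|\big),
\end{equation}
uniformly for $(\mu,x)$ in bounded sets. By concatenation, it suffices to consider $s=(\gamma_u)_*v_i$. Apply $\check u$, then the $i$th control for the signed time $t$, and then $u$. Let $\mu',\mu''$ be the measures after the first two stages, and let $\xi',\xi''$ be the corresponding images of a point $\xi\in\R^{n+1}$. By Lemma~\ref{lem:flow} and Assumption~\ref{as:reg}, we have $|\mu'|=O(|\mu|)$ and
\[
\xi'=\gamma_u^{-1}\xi+O(|\mu|),\quad \xi''-\xi'=tv_i(\xi')+O(t^2+|t||\mu|),\quad \|\mu''-\mu'\|_K=O(|t||\mu|).
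\]
Since $\gamma_u[\mu']\xi'=\xi$, the $C^0$ and $C^1$ parts of \eqref{eq:lip} give, in turn,
\begin{align*}
\gamma_u[\mu'']\xi''-\xi&=\gamma_u[\mu']\xi''-\gamma_u[\mu']\xi'+O(|t||\mu|)\\
&=\gamma_u\xi''-\gamma_u\xi'+O(|t||\mu|)=ts(\xi)+O(t^2+|t||\mu|).
\end{align*}
This proves \eqref{eq:step}.

The spaces $\mathfrak K$ and $\kappa_*\mathfrak s$ have the same finite jets at $0$. Choose $s\in\mathfrak s$ with $(\kappa_*s)^{(j)}=v^{(j)}$ for $j\le1$. By \eqref{eq:blow}, $2^{kd}\Delta^k\kappa_*s\to v$. Put $M=16^k$ and $t=2^{kd}/M$. For any fixed $R'$, formula \eqref{eq:step} gives, over $B_{R'}$ and uniformly in $\nu\in\mathcal B(R',R')$,
\begin{align}
\Gamma^k_{u(t)}[\nu]&=\id+t\,\Delta^k\kappa_*s+2^k\,O(t^2+ta^k)\notag\\
&=\id+\frac1M\Big(2^{kd}\Delta^k\kappa_*s+O\big(2^{-k}+(4a)^k\big)\Big)=\id+\frac{v+o(1)}M .\label{eq:scheme}
\end{align}
Here we used $d\le1$ and \eqref{eq:a}.

Let $u_k$ consist of $M$ repetitions of $u(t)$. Given $R$, take the set $E'$ of Lemma~\ref{lem:euler} for $E=B_R\times\{0\}$. Choose $R'$ so that $|x|\le R'$ and $Re^z\le R'$ on $E'$. As long as the image of $E$ lies in $E'$, a measure starting in $\mathcal B(R,R)$ stays in $\mathcal B(R',R')$, so \eqref{eq:scheme} applies to the next step. For large $k$, Lemma~\ref{lem:euler} then keeps the next image of $E$ in $E'$. After $M$ steps, it gives the required convergence to $e^v$.
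\end{proof}

\begin{lemma}\label{lem:aux}
Let $\sigma\in\mathcal X$ be nonzero and nonatomic, and let $\sigma^*\in\mathcal X$ be supported in an open cube $Q$. For every $\delta>0$ there is a realizable $\gamma$ with $\spt\gamma\sigma\subset Q$ and $\|\gamma\sigma-\sigma^*\|_K<\delta$.
\end{lemma}

\begin{proof}
As in Anders\'en--Lempert theory \cite{AL}, quadratic fields are sums of complete ones. Indeed, $x^jx^l\partial_i$ is complete unless $j=l=i$. For $j\ne i$, the complete field $(x^i+x^j)x^i(\partial_i-\partial_j)$ supplies the remaining monomial. A lifted field is complete whenever its transport part is. Thus each of $\mathfrak K_{-1},\mathfrak K_0,\mathfrak K_1$ has a basis of complete fields.

Consider the linear balance law whose controlled fields are these basis elements. By Lemma~\ref{lem:real}, its group consists of realizable maps. It remains to check that Theorem~\ref{th:lin}(a) applies to this law.

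Its transport parts span the fields of degree at most two, and these generate all polynomial fields. To see this, use induction on the degree and the identity
\[
[x^ix^j\partial_i,\ x^\alpha\partial_i]=(\alpha_i-1-\delta_{ij})\,x^jx^\alpha\partial_i .
\]
It yields every monomial field of degree at least three except $(x^i)^3\partial_i$. The latter equals $[(x^i)^2\partial_j,\,x^ix^j\partial_i]+2(x^i)^2x^j\partial_j$ for $j\ne i$. So Assumption~\ref{as:lie} holds.

Finally, the span of the controlled fields either contains $\bm e$ or lies in $\mathfrak A_{\lambda,0}$ with $\lambda>1$. By Theorem~\ref{th:alt}, the auxiliary law is not $p$-conservative for any $p$.
\end{proof}

\subsection{Extinction and Controllability}

Denote by $\mathcal E\doteq\{\mu\in\mathcal X:\ 0\in\mathcal R(\mu)\}$ the set of measures that can be driven to zero.

\begin{theorem}\label{th:nonloc}
Let Assumptions~\ref{as:reg} and~\ref{as:lie} hold, and suppose that the linearization \eqref{eq:lin} is not $p$-conservative for any $p\in(0,\infty]$. Then:
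\begin{enumerate}
\item[(a)] for every $R$ there is $\eps>0$ such that $\mathcal B(R,\eps)\subset\mathcal E$;
\item[(b)] the set $\mathcal E$ is invariant under all maps $S_u$;
\item[(c)] $\mathcal E\subset\mathcal R(\vartheta)$ for every nonzero nonatomic $\vartheta\in\mathcal E$.
\end{enumerate}
Thus the measures exactly reachable from such a $\vartheta$ form a dense subset of $\mathcal E$. In particular, \eqref{eq:main} is approximately controllable if $\mathcal E=\mathcal X$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:jets}(a), there is a control $u$ such that $\kappa\gamma_u$ moves $B_R$ into the interior of $B_1$. By Lemma~\ref{lem:flow}, every $\mu$ of sufficiently small mass supported in $B_R$ satisfies
\begin{equation}\label{eq:enter}
\nu\doteq\kappa S_u\mu\in\mathcal B(1,C|\mu|).
\end{equation}
For small $|\mu|$, Lemma~\ref{lem:wave} shows that $W_k\nu$ is bounded. Hence $S_{u^0}^kS_u\mu=\kappa^{-1}\Lambda^kW_k\nu\to0$.

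(b) This follows from the reversibility of controls.

(c) Let $\mu\in\mathcal E$. Put $R=2\sqrt n$, so that $Q\doteq(-2,2)^n\subset B_R$. Take $\eps$ and a common Lipschitz constant $L$ from Lemma~\ref{lem:wave}. By the definition of $\mathcal E$ and \eqref{eq:enter}, there are controls $u',u''$ such that
\[
\nu\doteq\kappa S_{u'}\vartheta\quad\text{and}\quad\nu^*\doteq\kappa S_{u''}\mu\quad\text{belong to }\mathcal B(1,\eps/4).
\]
Write $W_k\nu=\tau_k\nu$ and $W_k\nu^*=\tau_k^*\nu^*$ as in Lemma~\ref{lem:wave}. By the Arzel\`a--Ascoli theorem, along a subsequence $\tau_k\to\tau$ and $\tau_k^*\to\tau^*$ uniformly over $B_R$. The spatial component of $\tau$ differs from the identity by a $\frac12$-Lipschitz map, so it is injective. Hence $\sigma\doteq\tau\nu$ is nonzero and nonatomic. Also, $\sigma^*\doteq\tau^*\nu^*\in\mathcal B(3/2,\eps/2)$.

Fix $0<\delta<\eps/4$. Take $\gamma$ from Lemma~\ref{lem:aux}, and let $u_k$ realize it. Along the subsequence, the measures
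\[
\sigma_k\doteq\kappa_kS_{u_k}\kappa_k^{-1}W_k\nu=\big(\Gamma^k_{u_k}[W_k\nu]\circ\tau_k\big)\nu
\]
are obtained from $\nu$ by lifted maps converging uniformly to $\gamma\circ\tau$. For large $k$, we therefore have $\spt\sigma_k\subset Q$ and $\|\sigma_k-W_k\nu^*\|_K<2\delta$. In particular, $\sigma_k\in\mathcal B(R,\eps)$. Lemma~\ref{lem:wave} now gives
\[
W_k^{-1}\sigma_k\in\mathcal B(R+1,2\eps),\qquad \|W_k^{-1}\sigma_k-\nu^*\|_K\le2L\delta .
\]
Apply the fixed map $S_{u''}^{-1}\kappa^{-1}$, which is bounded and Lipschitz on $\mathcal B(R+1,2\eps)$. We find that the reachable measure
\[
S_{u''}^{-1}\,S_{u^0}^{-k}\,S_{u_k}\,S_{u^0}^k\,S_{u'}\,\vartheta
\]
lies within $C\delta$ of $\mu$, in a bounded set independent of $\delta$. Letting $\delta\to0$ gives $\mu\in\mathcal R(\vartheta)$.
\end{proof}

\begin{remark}
No value of $p$ can be omitted from the hypothesis. For a $p$-conservative linear equation, Theorem~\ref{th:lin} shows that (a) fails if $p\le1$ and that (c) fails if $p>1$.
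\end{remark}

\begin{example}
Let $f_i,g_i$ be the $2n$ pairs of Example~\ref{ex:gauss}. Add interactions modeled on the opinion dynamics considered in \cite{PS25}:
\[
F_i(\mu,x)=f_i(x)+\int\psi_i(x'-x)\d\mu(x'),\qquad
G_i(\mu,x)=g_i(x)+\frac{1}{(1+|\mu|)^q}\int\Sigma_i(x,\cdot)\d\mu^{\otimes q}.
\]
The kernels $\psi_i,\Sigma_i$ are smooth and bounded, of any size. Theorem~\ref{th:nonloc} applies unless $\lambda_1=\dots=\lambda_n\le1$.

Suppose that there is one more control, with $F=0$ and a smooth bounded source $G(x)\le-\delta<0$. Then the linearization is not $p$-conservative, and $\mathcal E=\mathcal X$. The equation is approximately controllable for all $\lambda_j$ and all such kernels.

Alternatively, multiply every $G_i$ by $(1-|\mu|)/(1+|\mu|)$. The linearization does not change, but no trajectory crosses the level $|\mu|=1$. So the set $\mathcal E$ in Theorem~\ref{th:nonloc} cannot in general be replaced by $\mathcal X$.
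\end{example}

\section{Conclusion}

For driftless linear balance laws in dimension $n\ge2$ that satisfy Assumption~\ref{as:lie}, the mass coordinate of the barycentric lift is independent of the flow unless the source has the form \eqref{eq:source}. At the level of measures, the only obstructions to approximate controllability are weighted $L^p$ norms. When the linearization has no such obstruction, the reachable sets of a regular nonlocal equation from nonzero nonatomic data in $\mathcal E$ are dense in $\mathcal E$.

We have not treated uncontrolled drifts or estimated the control time. Nor have we classified the nonlocal equations whose linearization is $p$-conservative. There, the interaction may break the conservation law, and it remains to determine when this restores controllability.

\end{document}
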